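# Global Convergence Rates for Regular Cooperative Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stochastic algorithms whose mean vector field is $C^2$ and cooperative, with a compact global attractor inside its convex domain. The field may be reducible and may have several sinks, periodic orbits and chaotic sets. It is assumed *regular*: on the attractor, the gradients of its vanishing components are positively independent. We prove that the points not attracted by a sink lie locally on finitely many Lipschitz hypersurfaces and form an exponentially repelling set.

Suppose further that the steps are small and slowly varying, and that the noise has more than two moments and excites a positive direction. While the algorithm stays in a compact set, its distance to the sinks then obeys the mean square bound of a strongly convex stochastic gradient method, up to a logarithmic delay and uniformly in the starting point. With a constant step $\gamma$, this error is $O(\gamma)$ after $O(\gamma^{-1}\log\gamma^{-1})$ iterations. The main tool is a vector field, obtained by duality, whose Lie bracket with the mean field is strictly positive.

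## 1 Introduction

In 1997 Benaïm, Fort and Pagès [5] proved the *a.s.* convergence of the ordered one-dimensional Kohonen algorithm for log-concave stimuli. From their proof they extracted an abstract theorem on algorithms with a cooperative mean field. It needs irreducible Jacobian matrices, and a diagonal dominance which makes the equilibrium unique. They observed that irreducibility already fails for one of the usual neighborhood functions.

Uniqueness was later removed by Benaïm [3] and by Benaïm and Faure [4]. The difficulty is that a cooperative system can contain arbitrary unstable dynamics (Smale [15]). Under irreducibility these dynamics lie on normally repelling $C^1$ hypersurfaces, which the noise eventually leaves. The resulting theorems are asymptotic, and give no bound on the time needed to find a stable equilibrium.

This paper gives such a bound, of optimal order, under a nondegeneracy condition and without irreducibility. The invariant manifold approach is then unavailable. Already for two uncoupled bistable equations, the boundary of the basins is a cross and there is no dominant direction. In general the interactions may also switch on and off along an orbit.

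We replace that approach by one linear inequality. For a regular cooperative field $F$, we construct a smooth field $w$ such that all components of $DF\,w-Dw\,F$ are positive. Displacing an approximate orbit along $w$ or $-w$ makes it a subsolution or a supersolution, and the displacement may grow exponentially in time. This controls the unstable dynamics without any description of them.

Section 2 contains the assumptions, the earlier results and our theorems. The field $w$ is constructed in section 3 and applied to the ODE in section 4. Section 5 treats the algorithm, and section 6 the Kohonen map.

## 2 Definitions and results

### 2.1 Definition of the algorithm

We use the sup norm $|\cdot|$ on $\mathbb R^n$ and set $\mathbf 1=(1,\dots,1)$. We write $x\le y$ if $x_i\le y_i$ for all $i$, and $x\ll y$ if $x_i<y_i$ for all $i$.

Let $W\subset\mathbb R^n$ be open and convex. Let $F:\overline W\to\mathbb R^n$ be locally Lipschitz, and of class $C^2$ on $W$. Set $a_{ij}=\partial_jF_i$.

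**(A)** COOPERATION AND DISSIPATION: $a_{ij}\ge0$ on $W$ for $i\ne j$. The ODE $\dot x=F(x)$ defines a semiflow $\Phi$ on $\overline W$ with $\Phi_t(W)\subset W$. A compact invariant set $\mathcal A\subset W$ attracts every compact subset of $\overline W$ uniformly.

**(R)** REGULARITY: for no $x\in\mathcal A$ is there a nonzero vector $\ell\ge0$ such that
$$\ell_iF_i(x)=0\ \text{ for all } i,\qquad \sum_i\ell_i\nabla F_i(x)=0. \tag{1}$$

Proposition 1 below compares (R) with the invertibility of $DF$ at the equilibria.

The algorithm is a $\overline W$-valued process, adapted to a filtration $(\mathcal F_k)$, with
$$X_{k+1}=X_k+\gamma_k\big(F(X_k)+U_{k+1}\big),\qquad t_k:=\gamma_0+\dots+\gamma_{k-1}.$$
Fix a compact set $K_0\subset\overline W$, a neighborhood $O$ of $\mathcal A$, and numbers $q>2$, $M\ge1$. Put $\Omega_k=\{X_0,\dots,X_k\in K_0\}$ and $\Omega_\infty=\bigcap_k\Omega_k$. If $W$ is bounded, one takes $K_0=\overline W$ and these events are sure.

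**(N1)** STEPS: $(\gamma_k)$ is deterministic, positive and nonincreasing, and $\gamma_{k+1}^{-1}-\gamma_k^{-1}\le M$.

**(N2)** MOMENTS: on $\Omega_k$, $\mathbb E[U_{k+1}|\mathcal F_k]=0$ and $\mathbb E[|U_{k+1}|^q|\mathcal F_k]\le M$.

**(N3)** EXCITATION: there is an adapted real sequence $(\zeta_k)$ with $|\zeta_k|\le M$ and $\mathbb E[\zeta_{k+1}U_{k+1}|\mathcal F_k]\ge\mathbf 1$ on $\Omega_k\cap\{X_k\in O\}$.

Condition (N1) allows constant steps and steps $a(k+1)^{-\alpha}$, $0<\alpha\le1$. Condition (N3) allows a noise of rank one. It holds, after enlarging $M$, if the conditional covariance $Q_k$ is uniformly positive definite: take $\zeta_{k+1}=2(Q_k^{-1}\mathbf 1)\cdot U_{k+1}$ when $|U_{k+1}|$ is below a large constant, and $0$ otherwise.

### 2.2 Previous results and notations

IRREDUCIBLE FIELDS. Almost every precompact orbit approaches the equilibria (Hirsch [8]). Takáč [18] showed that the unstable points of a strongly monotone semiflow lie on countably many Lipschitz hypersurfaces.

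For steps $1/k$ and uniformly positive definite noise, the limit set of the algorithm is *a.s.* an ordered arc of equilibria that are not linearly unstable ([4, Theorem 4.4 and Corollary 4.6], extending [3]). That theorem allows degenerate equilibria which (R) excludes, so it is not contained in ours. For the limits of invariant distributions, see [6] and [10].

REDUCIBLE FIELDS. Jiang [9] treats the ODE with a unique equilibrium, and Angeli, Hirsch and Sontag [1] study attractors. Sontag and Wang [16] show that the limit set dichotomy, on which the irreducible theory rests, can fail.

RATES. Global mean square bounds are classical for strongly convex gradients [2]. For several targets, Pelletier [13] gives weak rates conditionally on convergence. Escape times are known near a hyperbolic equilibrium [11] and for gradients with strict saddles [7]. We know of no published global rate for cooperative algorithms with several sinks, even irreducible ones.

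A *sink* is an equilibrium at which all eigenvalues of $DF$ have negative real part. Let $S$ be the set of sinks, and set
$$B=\{x\in W:\ \Phi_t(x)\text{ does not converge to a sink}\},\qquad d(x)=\min\big(1,\operatorname{dist}(x,B)\big).$$
The set $B$ is closed in $W$ and forward invariant. For $x\in W\setminus B$, let $e(x)=\lim_t\Phi_t(x)$.

### 2.3 The main results

**Theorem 1** *Assume (A) and (R). Then $S$ is finite and nonempty. For every compact $K\subset W$ there are an integer $N$ and constants $c,C,\lambda>0$ such that:*

*(a) $B\cap K$ contains no chain $x^1\ll\dots\ll x^N$, and is covered by finitely many Lipschitz hypersurfaces.*

*(b) For $x\in K$ and $t\ge1$,*
$$d(\Phi_t(x))\ \ge\ c\,\min\big(1,\ e^{\lambda t}d(x)\big).$$

*(c) For $x\in K\setminus B$ and $t\ge 0$, $|\Phi_t(x)-e(x)|\le Ce^{-\lambda t}/d(x)$. For every $r>0$,*
$$\operatorname{Leb}\{x\in K:\operatorname{dist}(\Phi_t(x),S)>r\}\le Ce^{-\lambda t}/r .$$

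**Theorem 2** *Assume (A), (R) and (N1)–(N3). There are $\gamma_*,c,C>0$, depending only on $F,K_0,O,q,M$, such that if $\gamma_0\le\gamma_*$ then, for every initial distribution and every $k$,*
$$\mathbb E\big[\operatorname{dist}(X_k,S)^2;\Omega_k\big]\ \le\ C\Big(\gamma_0^{-1/2}e^{-ct_k}+\sum_{j<k}\gamma_j^2e^{-c(t_k-t_j)}\Big). \tag{2}$$
*In particular, for a constant step $\gamma\le\gamma_*$, the left side is at most $C\gamma$ once $k\ge C\gamma^{-1}\log\gamma^{-1}$.*

Neither order can be improved in general. The error is of order $\gamma$ already for $F(x)=-x$. If $X_0$ is an unstable equilibrium, Gronwall's lemma gives $\mathbb E[|X_k-X_0|^2;\Omega_k]\le C\gamma e^{Ct_k}$, so the logarithmic delay is necessary.

**Theorem 3** *Assume (A), (R), (N1)–(N3) and $\sum_k\gamma_k^{1+q/2}<\infty$.*

*(a) Almost surely on $\Omega_\infty$, $X_k$ converges to a sink $X_\infty$.*

*(b) For every compact $K'\subset W$ there is $C$, depending only on $K',F,K_0,O,q,M$, such that if $X_0=x\in K'\setminus B$,*
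$$\mathbb P\big(\Omega_\infty\cap\{X_\infty\ne e(x)\}\big)\le C\Big(\frac{\sqrt{\gamma_0}}{d(x)}\Big)^q+C\sum_k\gamma_k^{1+q/2}.$$

*(c) Let $\gamma_k=a(k+1)^{-\alpha}$, where either $2/q\le\alpha<1$, or $\alpha=1$ and $a$ is large enough. Then $\mathbb E[|X_k-X_\infty|^2;\Omega_\infty]=O(\gamma_k)$.*

The proof has three steps:

1. we construct the field $w$;
2. we use it to show that $B$ is thin and exponentially repelling;
3. we turn a negative power of the distance to $B$ into a Lyapunov function for the algorithm.

We first show how to check (R).

**Proposition 1** *(a) If $F$ is also $C^n$ on $W$, then for almost every $v\in\mathbb R^n$ the field $F+v$ admits no relation (1) at any point of $W$.*

*(b) Assume (A) and $\det DF\ne0$ at every equilibrium. Then (R) holds in each of the following cases:*

- *$DF$ is irreducible at every point of $\mathcal A$;*
- *$W$ is bounded and each $a_{ij}$, $i\ne j$, is either identically zero or everywhere positive on $W$.*

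**Proof:** (a) Apply Sard's theorem to the maps $(F_i)_{i\in I}$, $I\subset\{1,\dots,n\}$.

(b) Let (1) hold at $x\in\mathcal A$, and put $I=\{i:\ell_i>0\}$. For $j\notin I$, the sum $\sum_{i\in I}\ell_ia_{ij}(x)$ vanishes and has nonnegative terms. So $a_{ij}(x)=0$ for $i\in I$, $j\notin I$.

In the first case $I=\{1,\dots,n\}$, and $x$ is a degenerate equilibrium.

In the second case $F_I=(F_i)_{i\in I}$ depends only on the coordinates in $I$. The compact convex set $\{y\in\overline W:y_I=x_I\}$ is then forward invariant, so it contains an equilibrium $y$ by Brouwer's theorem. This point lies in $\mathcal A$, and $\ell^TDF(y)=\ell^TDF(x)=0$. Again there is a degenerate equilibrium. $\diamond$

## 3 A vector field with positive bracket

For a $C^1$ vector field $w$, set $\mathcal Lw=DF\,w-Dw\,F$, that is,
$$(\mathcal Lw)_i=\sum_ja_{ij}w_j-F\cdot\nabla w_i .$$

**Proposition 2** *Assume (A) and (R). For every compact $K\subset W$ there is $w\in C^\infty(\mathbb R^n,\mathbb R^n)$ with $\mathcal Lw\gg0$ on $K$.*

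No sign is imposed on $w$ itself. Obtaining a transversal object from the Hahn–Banach theorem is an idea familiar from Sullivan [17]. The work here is to rule out the dual measures, and it uses the fact that a nonnegative function $a_{ij}$ has zero gradient wherever it vanishes.

**Proof:** Suppose there is no such $w$. In $C(K,\mathbb R^n)$, the subspace of all $\mathcal Lw$ then misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, there are finite nonnegative measures $m_1,\dots,m_n$ on $K$, not all zero, with
$$\sum_i\int(\mathcal Lw)_i\,dm_i=0. \tag{3}$$
By mollification, (3) holds for every $w$ that is $C^1$ near $K$. Let $\Gamma_i=\operatorname{supp}m_i$, and let $L$ bound all $|a_{ii}|$ on $K$.

*Step 1 (the supports).* Take for $w$ a field whose only nonzero component is $w_j=\psi$. Then
$$\int F\cdot\nabla\psi\,dm_j=\sum_i\int a_{ij}\psi\,dm_i. \tag{4}$$
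If $\psi\ge0$ is supported outside $\Gamma_j$, the left side and the term $i=j$ vanish, and the other terms are nonnegative. Hence
$$x\in\Gamma_i,\ a_{ij}(x)\ne0\quad\Longrightarrow\quad x\in\Gamma_j. \tag{5}$$

Multiply $F$ by a cutoff function equal to $1$ near $K$ and compactly supported in $W$, and let $\Psi$ be the resulting complete flow. For $\psi\ge0$, (4) shows that $u(t)=\int\psi\circ\Psi_t\,dm_j$ satisfies $u'\ge-Lu$. So $u(0)>0$ implies $u(t)>0$ for $t\ge0$, which gives $\Gamma_j\subset\Psi_t(\Gamma_j)$.

Thus the backward orbit of a point of $\Gamma_j$ stays in $\Gamma_j$, and is an orbit of $F$. In particular $\Gamma_j\subset\Phi_t(K)$ for all $t\ge 0$, so $\Gamma_j\subset\mathcal A$.

*Step 2 (the coordinate $i$ is at rest on $\Gamma_i$).* Apply (3) to $w_i=\psi\,(F_i^2+\delta^2)^{1/2}$ and let $\delta\to0$. Since $F\cdot\nabla F_i=\sum_ja_{ij}F_j$, dominated convergence gives
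$$\sum_i\int\psi\,g_i\,dm_i=\int F\cdot\nabla\psi\,d\mu,$$
where, with $\operatorname{sgn}0=0$,
$$\mu=\sum_i|F_i|\,m_i,\qquad g_i=\sum_{j\ne i}a_{ij}\big(|F_j|-\operatorname{sgn}(F_i)F_j\big)\ge0 .$$
The choice $\psi=1$ shows that $g_i=0$ $m_i$-a.e. A general $\psi$ then shows that $\mu$ is invariant under $\Psi$.

By continuity, $g_i$ vanishes on $\Gamma_i\cap\{F_i\ne0\}$. On this set
$$F\cdot\nabla|F_i|=\sum_ja_{ij}|F_j|\ge-L|F_i| .$$
So, along a piece of orbit contained in $\Gamma_i$, $F_i$ cannot return to zero once it is nonzero.

Now let $x\in\Gamma_i$ with $F_i(x)\ne0$. The $i$-th coordinate is then monotone along the whole backward orbit of $x$, and strictly so near $x$. Hence $x$ is not backward recurrent. Poincaré's recurrence theorem, applied to $\mu$, forces $|F_i|m_i=0$. So $F_i=0$ on $\Gamma_i$, where $g_i$ reduces to the continuous function $\sum_{j\ne i}a_{ij}|F_j|$. We have proved that
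$$F_i=0\quad\text{and}\quad a_{ij}F_j=0\ \text{ for all }j,\qquad\text{on }\Gamma_i. \tag{6}$$

*Step 3 (the $i$-th row of $DF$ is at rest on $\Gamma_i$).* Let $x\in\Gamma_i$ and $F_j(x)\ne0$. By (6), $j\ne i$ and $a_{ij}(x)=0$. This is a minimum of $a_{ij}$ on the open set $W$, so $\nabla a_{ij}(x)=0$. By the symmetry of second derivatives,
$$F\cdot\nabla a_{ik}=\sum_jF_j\,\partial_ka_{ij}=0\quad\text{on }\Gamma_i,\ \text{for all }k. \tag{7}$$

*Step 4 (a relation between the gradients).* Put $v^r=(DF)^r\mathbf 1$, a $C^1$ field. We claim that $F\cdot\nabla v^r_i=0$ on $\Gamma_i$ for all $i$ and $r\ge0$. This is clear for $r=0$, and
$$F\cdot\nabla v_i^{r+1}=\sum_j(F\cdot\nabla a_{ij})\,v_j^r+\sum_ja_{ij}\,F\cdot\nabla v^r_j .$$
On $\Gamma_i$, the first sum vanishes by (7), and the second by (5) and the induction hypothesis.

So (3), applied to $v^r$, gives $\sum_i\int v_i^{r+1}dm_i=0$ for all $r\ge0$. Summing the exponential series, we find that the measures
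$$m_j^t=\sum_i\big(e^{tDF}\big)_{ij}\,m_i,\qquad t\ge0,$$
have a total mass $\sum_jm_j^t(K)$ independent of $t$. They are nonnegative because $F$ is cooperative, and $m_j^t$ is carried by $\Gamma_j$ because of (5). Moreover $\frac{d}{dt}m_k^t=\sum_ja_{jk}m_j^t$.

Let $(\bar m_j)$ be a weak limit point of $T^{-1}\int_0^Tm^t\,dt$ as $T\to\infty$. It is nonzero, $\bar m_j$ is carried by $\Gamma_j$, and $\sum_ja_{jk}\bar m_j=0$ for every $k$. Let $\ell_j$ be the density of $\bar m_j$ with respect to $\sum_i\bar m_i$. For this last measure, almost every $x$ lies in $\mathcal A$, and $\ell(x)$ is a probability vector satisfying (1), by (6). This contradicts (R). $\diamond$

## 4 Exponential repulsion for the ODE

### 4.1 Two lemmas

We use Kamke's comparison principle: if $y,z$ are paths in $W$ with $\dot y\le F(y)$, $\dot z\ge F(z)$ and $y(0)\le z(0)$, then $y(t)\le z(t)$ for $t\ge0$. We also use the Perron–Frobenius theorem: the largest real part $\lambda_{\max}(x)$ of an eigenvalue of $DF(x)$ is itself an eigenvalue, with a nonnegative left eigenvector. Neither fact needs irreducibility.

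Fix a compact $K\subset W$. By (A), its forward orbit has compact closure in $W$. Let $K_1\subset W$ be a compact neighborhood of this closure, and let $K_2\subset W$ be a compact convex set containing the forward orbit of $K_1$. Let $L$ be a Lipschitz constant of $F$ on $K_2$. By Proposition 2, choose $w$ with $\mathcal Lw\ge3\cdot\mathbf 1$ on $K_2$, and put $\lambda=1/\max_{K_2}|w|$.

**Lemma 1** *There is $\varepsilon_0>0$ with the following property. Let $\varepsilon:\mathbb R_+\to(0,\varepsilon_0]$ and $y:\mathbb R_+\to K_2$ be continuous and piecewise $C^1$, with $|\dot\varepsilon|\le\lambda\varepsilon$ and $|\dot y-F(y)|\le\varepsilon$. Then the paths $y^\pm=y\pm\varepsilon\,w(y)$ lie in $W$ and satisfy*
$$\dot y^+\le F(y^+),\qquad \dot y^-\ge F(y^-).$$

**Proof:** For small $\varepsilon_0$, both paths lie in a fixed compact convex subset of $W$. By Taylor's formula,
$$\pm\big(F(y^\pm)-\dot y^\pm\big)=\varepsilon\,\mathcal Lw(y)-\dot\varepsilon\,w(y)\mp\big(\dot y-F(y)\big)+O(\varepsilon^2).$$
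Each component of the right side is at least $\varepsilon(3-1-1)-O(\varepsilon^2)$, which is nonnegative for small $\varepsilon_0$. $\diamond$

**Lemma 2** *There is $c_0>0$ such that $\max_iw_i(x)\ge c_0$ for every $x\in B$ whose forward orbit lies in $K_2$.*

**Proof:** These points form a compact set, so it suffices to exclude $w(x)\le0$. In that case $v(t)=-w(\Phi_t(x))$ satisfies $v(0)\ge0$ and
$$\dot v=DF\,v+\mathcal Lw\ \ge\ (DF+\lambda\,\mathrm{Id})\,v+\mathbf 1 .$$
Hence $v(t)\gg0$ for $t>0$. For $t\ge1$ we also get $v(t)\ge e^{\lambda(t-1)}J(t)v(1)$, where $J(t)=D\Phi_{t-1}(\Phi_1(x))$ is a nonnegative matrix. As $v$ is bounded, $J(t)=O(e^{-\lambda t})$.

The velocity $F(\Phi_t(x))=J(t)F(\Phi_1(x))$ is therefore integrable, and $\Phi_t(x)$ converges to an equilibrium $e$. The vector $v_\infty=-w(e)$ is nonnegative, and $DF(e)v_\infty=-\mathcal Lw(e)\ll0$. Pairing with the left Perron eigenvector gives $\lambda_{\max}(e)<0$. So $e$ is a sink, contradicting $x\in B$. $\diamond$

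### 4.2 Proof of Theorem 1

All equilibria lie in $\mathcal A$, and (R) excludes $\lambda_{\max}=0$ at each of them. So a limit of sinks is a sink. As sinks are isolated, $S$ is finite. It is nonempty by (a), which we now prove.

*(a)* Let $x^1\ll\dots\ll x^N$ lie in $B\cap K$. Apply Lemma 1 to $y(t)=\Phi_t(x^j)$ and $\varepsilon(t)=\min(\varepsilon_0,\eta e^{\lambda t})$, with $\eta>0$ so small that $y^+(0)\le x^{j+1}$. For large $t$,
$$\Phi_t(x^{j+1})-\Phi_t(x^j)\ge\varepsilon_0\,w(\Phi_t(x^j)).$$
The left side is also nonnegative, so by Lemma 2 its coordinates sum to at least $\varepsilon_0c_0$. Adding over $j$ gives $(N-1)\varepsilon_0c_0\le n\operatorname{diam}K_2$. This bounds the length of chains.

Classify the points of $B\cap K$ by the length of the longest chain ending at them. There are finitely many classes, and no two points of a class are related by $\ll$. If the difference of two such points is $s\mathbf 1+v$ with $v\perp\mathbf 1$, then $|s|\le|v|$. Each class is thus a Lipschitz graph over a subset of $\mathbf 1^\perp$.

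*(b)* Let $x\in K$, $t\ge1$ and $\delta=d(\Phi_t(x))$. If $\delta=0$, then $x\in B$ and there is nothing to prove. It suffices to treat $0<\delta<\delta_0$, for a small constant $\delta_0$.

Choose $z\in B\cap K_1$ with $|z-\Phi_t(x)|=\delta$, and join the orbit of $x$ to that of $z$:
$$y(s)=\begin{cases}\Phi_s(x)+(s-t+1)_+\,\big(z-\Phi_t(x)\big),&0\le s\le t,\\ \Phi_{s-t}(z),&s\ge t.\end{cases}$$
This path lies in $K_2$. Its error $|\dot y-F(y)|$ is at most $(1+L)\delta$ on $[t-1,t]$, and is zero elsewhere. So Lemma 1 applies with
$$\varepsilon(s)=\min\big(\varepsilon_0,\ (1+L)\,\delta\,e^{\lambda(s-t+1)}\big).$$

Put $x^\pm=x\pm\lambda^{-1}\varepsilon(0)\mathbf 1$. These points lie in $W$ if $\delta_0$ is small, and $x^+\ge y^+(0)$, $x^-\le y^-(0)$. By comparison, for large $s$,
$$\Phi_s(x^+)-\Phi_s(x^-)\ge2\varepsilon_0\,w(\Phi_{s-t}(z)).$$
By Lemma 2, the orbits of $x^+$ and $x^-$ cannot have a common limit. The basins of the sinks are disjoint open sets, so the segment from $x^-$ to $x^+$ meets $B$. Hence
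$$d(x)\le\lambda^{-1}\varepsilon(0)\le\lambda^{-1}(1+L)\,e^{\lambda(1-t)}\delta,$$
which proves (b).

*(c)* The set $K_1\cap\{d\ge c\}$ is a compact subset of the union of the basins. On it, convergence to the sinks is uniformly exponential. After decreasing $\lambda$, which preserves (b), we may assume that its rate is at least $\lambda$. By (b), the orbit of $x$ is in this set at time $\max(1,\lambda^{-1}\log(1/d(x)))$. This gives the first bound after that time. Before that time it follows from boundedness.

For the second bound, it suffices to show that $\{x\in K:d(x)<\delta\}$ has volume $O(\delta)$ for small $\delta$. Take points of this set on a line parallel to $\mathbf 1$, at mutual distances at least $2\delta$. Their nearest points in $B$ form a chain, so their number is bounded, by (a) applied to $K_1$. The set therefore meets each such line in a set of length $O(\delta)$, and Fubini's theorem concludes. $\diamond$

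**Remark:** For irreducible fields satisfying (A), condition (R) is also necessary for (a) and (b) to hold together. If it fails, there is an equilibrium $e\in B$ with $\lambda_{\max}(e)=0$. By (a), for small $\delta$ one of the points $e+j\delta\mathbf 1$, $1\le j\le N$, has $d\ge\delta/2$. Letting $\delta\to0$ in (b) gives $ce^{\lambda t}\le2N\|e^{tDF(e)}\|$. This is impossible, since the right side grows at most polynomially.

## 5 Convergence of the algorithm

To leave a repelling set, one combines a random displacement of order $\sqrt\gamma$ with deterministic expansion. This scheme goes back to Pemantle [14] and is used in [4, section 3]. Here the bound on chains replaces the smoothness of the set, and a Lyapunov function makes the argument quantitative.

### 5.1 Cutting time into blocks

Choose $r\in(0,1]$ such that the closed $4r$-neighborhood of $\mathcal A$ lies in $O\cap W$. Let $K\subset W$ be a compact set containing this neighborhood and, for Theorem 3(b), a neighborhood of $K'$. Let $N,c,\lambda$ be given by Theorem 1. Let $L$ now bound $|F|$ and the Lipschitz constant of $F$ on a compact convex subset of $\overline W$ containing the forward orbit of $K_0\cup K$. Set
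$$\rho(x)=\min\big(d(x),\operatorname{dist}(x,\mathbb R^n\setminus K)\big),\qquad r_0=\min(r,c/3).$$
The function $\rho$ is $1$-Lipschitz. The open ball of radius $\rho(x)$ about $x$ is a connected subset of $K\setminus B$, so it lies in a single basin.

There is $T\ge2$ such that, for $x\in K_0\cup K$,
$$\operatorname{dist}(\Phi_t(x),\mathcal A)\le r\qquad(t\ge T-1), \tag{8}$$
$$\rho(\Phi_t(x))\ge3\min(\rho(x),r_0)\qquad(t\ge T), \tag{9}$$
$$|\Phi_t(x)-e(x)|\le\tfrac12\operatorname{dist}(x,S)\qquad(t\ge T,\ \rho(x)\ge r_0). \tag{10}$$
Here (8) follows from (A), and (9) from (8) and Theorem 1(b). Inequality (10) follows from linear stability near $S$, and from uniform convergence on the rest of the compact set $\{\rho\ge r_0\}$. Applied to a sink, (9) shows that $\rho\ge3r_0$ on $S$.

Assume $\gamma_0\le1$. By (N1), $t_k\to\infty$ and $\gamma_j/\gamma_{j+1}\le e^{M\gamma_j}$. Let $k_0=0$, and let $k_{m+1}$ be the first $k$ with $t_k\ge t_{k_m}+T$. Write
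$$Y_m=X_{k_m},\qquad\rho_m=\rho(Y_m),\qquad\sigma_m=\sqrt{\gamma_{k_m}},\qquad\mathbb E_m=\mathbb E[\,\cdot\,|\mathcal F_{k_m}].$$
Each block lasts between $T$ and $T+1$. So $\sigma_{m+1}\le\sigma_m\le\kappa\sigma_{m+1}$, with $\kappa=e^{M(T+1)/2}$.

We set $U_{j+1}=0$ off $\Omega_j$, and use the recursion only on $\Omega_j$. Define the error of block $m$ by
$$\Delta_m=\max_{k_m\le k\le k_{m+1}}1_{\Omega_k}\big|X_k-\Phi_{t_k-t_{k_m}}(Y_m)\big| .$$
Over the block, $\sum\gamma_j^2\le(T+1)\sigma_m^2$. Burkholder's inequality for $\sum\gamma_jU_{j+1}$ and Gronwall's lemma therefore give the usual estimate
$$\mathbb E_m\Delta_m^q\le C_1\sigma_m^q. \tag{11}$$

### 5.2 The noise moves the algorithm away from $B$

**Lemma 3** *For every $\Lambda\ge1$ there is $\eta\in(0,1)$ such that, if $\gamma_0$ is small enough, then for all $m$*
$$\mathbb P\big(\Omega_{k_{m+1}}^c\cup\{\rho_{m+1}\ge2\Lambda\sigma_m\}\ \big|\ \mathcal F_{k_m}\big)\ge\eta .$$

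**Proof:** Write $\sigma=\sigma_m$, $l=k_{m+1}$ and $\beta=2M^2$. Fix $h\in(0,1]$ with $Lh\le\min(r/2,1/(16\beta))$. Let $k$ be the first index with $h':=t_l-t_k\le h$. For small $\gamma_0$ we have $h'\ge h/2$.

By (8) and (11), with conditional probability at least $1/2$, either $\Omega_k$ fails or $X_k$ is within $2r$ of $\mathcal A$. We condition on $\mathcal F_k$, and need only treat the case where $\Omega_k$ holds and $X_k$ is within $2r$ of $\mathcal A$. The Euler scheme $\bar x_k=X_k$, $\bar x_{j+1}=\bar x_j+\gamma_jF(\bar x_j)$ then stays within $5r/2$ of $\mathcal A$ up to index $l$.

*Step 1 (change of probability).* Subtract from $\zeta_{j+1}$ its conditional mean. Then $|\zeta_{j+1}|\le2M$, the vector $b_j=\mathbb E[\zeta_{j+1}U_{j+1}|\mathcal F_j]$ is unchanged, and $|b_j|\le\beta$. For $\theta>0$, let $\mathbb P^\theta$ have density
$$\prod_{j=k}^{l-1}\big(1+\theta\sigma\zeta_{j+1}/h'\big).$$
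Only finitely many fixed values of $\theta$ will be used, so all factors lie in $[1/2,3/2]$ when $\gamma_0$ is small. Under $\mathbb P^\theta$,
$$Z_j=\sum_{i=k}^{j-1}\gamma_i\big(U_{i+1}-\theta\sigma b_i/h'\big),\qquad k\le j\le l,$$
is a martingale, and $\mathbb E^\theta|Z_l|^2\le C\sigma^2$ with $C$ independent of $\theta$.

By Doob's inequality there is a constant $\theta_0\ge4\Lambda$ such that, for $\theta\ge\theta_0$, the event $G_\theta=\{\max_j|Z_j|\le\theta\sigma/4\}$ has $\mathbb P^\theta$-probability at least $1/2$. Since $l-k\le h\kappa^2/\sigma^2$, the second moment of the density is at most $\exp(16M^2\kappa^2\theta^2/h)$. By Cauchy–Schwarz,
$$\mathbb P(G_\theta|\mathcal F_k)\ge\tfrac14\exp(-16M^2\kappa^2\theta^2/h). \tag{12}$$

*Step 2 (position on $G_\theta\cap\Omega_l$).* On this event the sums $\sum_{i=k}^{j-1}\gamma_iU_{i+1}$ have norm at most $2\beta\theta\sigma$. As $Lh\le1/2$, it follows that $\max_j|X_j-\bar x_j|\le4\beta\theta\sigma$. For small $\gamma_0$ this bound is at most $r/2$. So all the $X_j$ lie in $O$, and $b_j\ge\mathbf 1$.

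Every coordinate of $\sum_{i=k}^{l-1}\gamma_iU_{i+1}$ therefore lies in $\theta\sigma[3/4,\beta+1/4]$. This sum differs from $X_l-\bar x_l$ by at most $4Lh\beta\theta\sigma\le\theta\sigma/4$. Hence
$$X_l\in Q_\theta:=\bar x_l+\theta\sigma\,[1/2,\,2\beta]^n .$$

*Step 3 (one of $N$ boxes avoids $B$).* Take $\theta_i=(6\beta)^i\theta_0$, $1\le i\le N$. Consecutive boxes $Q_{\theta_i}$ are separated in every coordinate by at least $\beta\theta_i\sigma\ge4\Lambda\sigma$. For small $\gamma_0$, they all lie within $3r$ of $\mathcal A$, and $2\Lambda\sigma<r$.

If every box contained a point with $\rho<2\Lambda\sigma$, each would be at distance less than $2\Lambda\sigma$ from a point of $B\cap K$. These $N$ points would form a chain, contrary to Theorem 1(a). So $\rho\ge2\Lambda\sigma$ on some $Q_{\theta_i}$, and the first such index $i$ is $\mathcal F_k$-measurable. Inequality (12) for $\theta_i\le\theta_N$ completes the proof. $\diamond$

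### 5.3 Proof of Theorem 2

We choose the constants in the following order. First take $\Lambda\ge1$ with $\Lambda^q\ge8\kappa C_1$. Next take $\eta$ from Lemma 3. Then take $p>0$ with
$$p\le\min(1,q-2),\qquad\kappa^p\le1+\eta/8 .$$
Finally take $\gamma_*$ small enough for Lemma 3, and such that $\Lambda\sqrt{\gamma_*}<r_0$.

Put $R_m=\max(\rho_m,\Lambda\sigma_m)$ and $z_m=R_m/(\Lambda\sigma_m)\ge1$. The Lyapunov function is
$$V_m=1_{\Omega_{k_m}\cap\{\rho_m<r_0\}}\;R_m^{-p}\,(1+1/z_m).$$
It is at least $1$ whenever it is nonzero. We always have
$$V_{m+1}\le2(\Lambda\sigma_{m+1})^{-p}\le2\kappa^pz_m^pR_m^{-p}.$$
Call block $m$ *successful* if $\Omega_{k_{m+1}}$ fails or $\rho_{m+1}\ge2R_m$. In that case
$$V_{m+1}\le2^{-p}R_m^{-p}\big(1+1/(2z_m)\big).$$
On $\Omega_{k_m}$ there are three cases.

*Case 1 ($\rho_m\le\Lambda\sigma_m$).* Here $z_m=1$ and $V_m=2R_m^{-p}$. By Lemma 3,
$$\mathbb E_mV_{m+1}\le\big(\kappa^p(1-\eta)+\tfrac34\eta\big)V_m\le(1-\eta/8)V_m .$$

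*Case 2 ($\Lambda\sigma_m<\rho_m<r_0$).* By (9), the block is successful unless $\Delta_m>\rho_m$. By (11), this has conditional probability at most $C_1(\Lambda z_m)^{-q}$. Since $q-p\ge1$,
$$\mathbb E_mV_{m+1}\le R_m^{-p}\Big(2^{-p}\Big(1+\frac1{2z_m}\Big)+\frac1{4z_m}\Big)\le2^{-p}V_m .$$

*Case 3 ($\rho_m\ge r_0$).* By (9), $V_{m+1}=0$ unless $\Delta_m>2r_0$. So $\mathbb E_mV_{m+1}\le C\sigma_m^{q-p}\le C\sigma_m^2$.

Altogether, $\mathbb E_mV_{m+1}\le\vartheta V_m+C\sigma_m^2$ for a constant $\vartheta<1$.

Now let $D_m=1_{\Omega_{k_m}}\operatorname{dist}(Y_m,S)^2$. If $\rho_m\ge r_0$, then (10) gives $D_{m+1}\le D_m/2+2\Delta_m^2$. Otherwise $D_{m+1}\le CV_m$, because $K_0$ is bounded. Thus
$$\mathbb E_mD_{m+1}\le\tfrac12D_m+CV_m+C\sigma_m^2 .$$
For a large constant $C_2$, the variable $H_m=D_m+C_2V_m$ satisfies $\mathbb E_mH_{m+1}\le\vartheta_1H_m+C\sigma_m^2$ with $\vartheta_1\in(0,1)$. As $H_0\le C\gamma_0^{-1/2}$,
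$$\mathbb EH_m\le C\gamma_0^{-1/2}\vartheta_1^m+C\sum_{i<m}\vartheta_1^{m-i}\sigma_i^2. \tag{13}$$

For $k_m\le k<k_{m+1}$ we have, on $\Omega_k$,
$$\operatorname{dist}(X_k,S)\le e^{L(T+1)}\operatorname{dist}(Y_m,S)+\Delta_m .$$
So the left side of (2) is at most $C(\mathbb EH_m+\sigma_m^2)$, and $\sigma_m^2$ is bounded by a multiple of the right side of (13). Finally, each block lasts between $T$ and $T+1$, and $\sigma_i^2\le\kappa^2\sum_{k_i\le j<k_{i+1}}\gamma_j^2$. This turns (13) into (2). For a constant step the sum in (2) is $O(\gamma)$, and the last assertion follows. $\diamond$

### 5.4 *A.s.* convergence and choice of the limit

**Lemma 4** *Let $\rho(y_0)>0$ and $|y_{m+1}-\Phi_{T_m}(y_m)|\le\delta_m$, where $T_m\ge T$ and $\delta_m\le r_m':=\min(2^m\rho(y_0),r_0)$. Then*
$$\limsup_m|y_m-e(y_0)|\le2\limsup_m\delta_m .$$

**Proof:** We show by induction that $\rho(y_m)\ge r'_m$ and $e(y_m)=e(y_0)$. If this holds at rank $m$, then $\rho(\Phi_{T_m}(y_m))\ge3r_m'$ by (9). So $y_{m+1}$ is in the same basin, and $\rho(y_{m+1})\ge2r'_m\ge r'_{m+1}$.

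For large $m$ we have $r_m'=r_0$, and (10) gives $|y_{m+1}-e(y_0)|\le\frac12|y_m-e(y_0)|+\delta_m$. $\diamond$

**Proof of Theorem 3:** For (a) and (c) we may start from a later index, and (b) is trivial if $\gamma_0>\gamma_*$. So we assume $\gamma_0\le\gamma_*$. Note that
$$\sum_m\sigma_m^q\le C\sum_k\gamma_k^{1+q/2}<\infty .$$

(a) By (11), $\Delta_m\to0$ *a.s.* By (13), $\mathbb EV_m\to0$. So, by Fatou's lemma, $\rho_m\ge r_0$ infinitely often, *a.s.* on $\Omega_\infty$. Apply Lemma 4 from such an index, large enough that all later $\Delta_m$ are at most $r_0$. Then $Y_m$ converges to a sink. Since $\Delta_m\to0$, so does $X_k$.

(b) By Lemma 4, $X_\infty=e(x)$ *a.s.* on $\Omega_\infty$ unless $\Delta_m>\min(2^m\rho(x),r_0)$ for some $m$. By (11), this has probability at most
$$C_1\sum_m\sigma_m^q\big((2^m\rho(x))^{-q}+r_0^{-q}\big).$$
On $K'$, $\rho$ is bounded below by a positive multiple of $d$, and the claim follows.

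(c) If $X_k$ is within $r_0$ of a sink $e$, then $e(X_k)=e$ and $\rho(X_k)\ge r_0$. We apply the estimate in (b) from time $k$ in that case, and Markov's inequality in the other. This gives
$$\mathbb E\big[|X_k-X_\infty|^2;\Omega_\infty\big]\le C\,\mathbb E\big[\operatorname{dist}(X_k,S)^2;\Omega_k\big]+C\sum_{j\ge k}\gamma_j^{1+q/2}.$$
The last sum is $O(\gamma_k)$ because $\alpha q\ge2$. The right side of (2) is also $O(\gamma_k)$. For $\alpha<1$, split its sum at $j=k/2$. For $\alpha=1$, use $e^{-c(t_k-t_j)}\le C\big((j+1)/k\big)^{ca}$ and take $a>1/c$. $\diamond$

## 6 Application to the Kohonen S.O.M.

Let $W=\{0<x_1<\dots<x_n<1\}$. The stimuli $\omega_k$ are i.i.d., with a positive $C^1$ density $f$ on $[0,1]$. The neighborhood function $\chi:\mathbb Z\to[0,1]$ is even and nonincreasing on $\mathbb N$. It satisfies $\chi(0)=1$ and $\chi(j_0+1)<\chi(j_0)$ for some integer $0\le j_0\le(n-1)/2$.

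Let $\mathcal C_i(x)$ be the set of points of $[0,1]$ whose nearest weight is $x_i$. For $X_0\in W$ and steps in $(0,1)$, the algorithm reads
$$X_{k+1,j}=X_{k,j}+\gamma_k\,\chi(i-j)\,(\omega_{k+1}-X_{k,j})\qquad\text{if }\omega_{k+1}\in\mathcal C_i(X_k).$$
Let $F$ be its mean field.

**Corollary 1** *In this setting, assume that $\det DF\ne0$ at every equilibrium.*

*(a) For a small constant step $\gamma$, $\mathbb E\operatorname{dist}(X_k,S)^2\le C\gamma$ for all $k\ge C\gamma^{-1}\log\gamma^{-1}$, uniformly in $X_0\in W$.*

*(b) For $\gamma_k=a(k+1)^{-\alpha}$ with $a,\alpha\in(0,1)$, $X_k$ converges a.s. to a sink and $\mathbb E|X_k-X_\infty|^2=O(\gamma_k)$.*

**Proof:** By [5, section 2.2, and Proposition 3 with its proof], the algorithm stays in $W$, $F$ is Lipschitz on $\overline W$, and $\Phi_t(\overline W)\subset W$ for $t>0$. The formula for $DF$ in [5, Lemma 1] shows that $F$ is $C^2$ on $W$, and that each off-diagonal entry is identically zero or everywhere positive. So (A) holds with $\mathcal A=\bigcap_t\Phi_t(\overline W)$, and (R) follows from Proposition 1(b).

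The noise is bounded, so (N2) holds for every $q$. For (N3), let $\bar\omega_i$ be the mean of the stimulus conditioned on $\mathcal C_i=\mathcal C_i(X_k)$. Put $\zeta_{k+1}=\omega_{k+1}-\bar\omega_i$ when $\omega_{k+1}\in\mathcal C_i$. Then
$$\mathbb E[\zeta_{k+1}U_{k+1,j}|\mathcal F_k]=\sum_i\chi(i-j)\int_{\mathcal C_i}(\omega-\bar\omega_i)^2f(\omega)\,d\omega .$$
The term $i=j$ has a positive lower bound on a compact neighborhood of $\mathcal A$ in $W$. So a constant multiple of $\zeta$ satisfies (N3), and Theorems 2 and 3 apply. $\diamond$

If $f$ is moreover log-concave, the equilibrium is unique and is a sink [5, Proposition 1 and Theorem 3], so the determinant assumption is automatic. This includes the reducible case $j_0=(n-1)/2$, left aside in [5].

## 7 Conclusion

For a regular cooperative field and an exciting noise, the unstable dynamics delay the algorithm by a time of order at most $\log(1/\gamma)$ on the scale of the ODE, however complicated they are.

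Two questions remain. First, our constants depend on $F$ through a non-constructive argument, and we have no bound on their growth with the dimension. Since $\mathcal Lw\gg0$ is linear in $w$, one can search for $w$ by linear programming in a given model. Second, when the interactions switch on and off, (R) restricts more points than the equilibria alone. We have not determined whether the same rates hold for all such fields with nondegenerate equilibria.
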